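# A maximal transportation cost on spheres via an exact entropy formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\sigma$ be the uniform probability measure on ${\bf S}^n$, $n\ge2$. We find an explicit function $c_n$ of the geodesic distance $d$ such that the cost of transporting $\sigma$ to any probability measure $\nu$ is at most ${\rm Ent}(\nu\mid\sigma)$, and no larger lower semicontinuous function of $d$ has this property. The cost $c_n$ dominates the sharp quadratic cost $nd^2/2$ and grows like $(\pi-d)^{-n}$ at the antipode; on ${\bf S}^2$ it is $\tan^2(d/2)-6\log\cos(d/2)$. We determine all measures of finite entropy that give equality. The inequality has a version for two measures, and extends to closed connected weighted manifolds satisfying $CD(\kappa,N)$ with $\kappa>0$ and $2\le n\le N<\infty$. For a probability measure $d\mu=e^{-U}d\sigma$ with $(n-1)I+{\rm Hess}\,U\ge\kappa_UI$ and $\kappa_U\ge-1$, a second argument gives a singular cost which yields
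$${\rm Ent}(\nu\mid\mu)\ge\frac{\kappa_U+1}{2}W_2(\nu,\mu)^2+\frac n{48}W_4(\nu,\mu)^4 .$$

*Key words:* transportation inequality; relative entropy; extremal measures; curvature

2020 *Mathematics subject classification:* 60E15, 49Q22, 53C21

## 1. A maximal cost on the sphere

Talagrand's Gaussian transportation inequality [16] is an equality for every translate of the Gaussian measure, so its cost cannot be raised at any distance. We seek a cost with the same property on the sphere.

**Definition.** Let $(M,d)$ be a compact metric space and let $c$ be a lower semicontinuous function with values in $[0,\infty]$. For probability measures $\nu_0,\nu_1$ on $M$, put
$$\mathcal T_c(\nu_0,\nu_1)=\inf_\gamma\iint c(d(x,y))\,\gamma(dx\,dy),\tag{1.1}$$
where $\gamma$ runs over the couplings of $\nu_0$ and $\nu_1$. The choice $c(r)=r^p$ gives $W_p^p$. We write ${\rm Ent}(\nu\mid\mu)=\int\log(d\nu/d\mu)\,d\nu$, with the value $\infty$ unless $\nu\ll\mu$.

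Let $d\mu=e^{-U}d\sigma$ be a probability measure on ${\bf S}^n$, where $U\in C^2$ and
$$(n-1)I+{\rm Hess}\,U\ge\kappa_UI.\tag{1.2}$$
For $\kappa_U>0$, Blower [2, Theorem 2.3] used an entropy formula to prove
$${\rm Ent}(\nu\mid\mu)\ge\frac{\kappa_U}2W_2(\nu,\mu)^2.\tag{1.3}$$
When $\mu=\sigma$, this method produces the cost $(n-1)K(d)$, where
$$K(r)=1-r\cot r+\log\frac r{\sin r}\ge\frac{r^2}2;\tag{1.4}$$
see [2] and [17, Chapter 22]. The best quadratic cost for $\sigma$ is $nd^2/2$, by the logarithmic Sobolev inequality of Mueller and Weissler [14] and the theorem of Otto and Villani [15]. Cordero-Erausquin [6] found a nonquadratic cost for the smaller, dimensional entropy $n-n\int f^{1-1/n}d\sigma$. There are further inequalities for measures invariant under $x\mapsto-x$ in [11] and [9]; we assume no symmetry.

Our cost for $\sigma$ is the case $N=n$ of
$$c_N(r)=N\int_0^r\frac{R_N(s)+R_N(s)^{-1}-2\cos s}{\sin s}\,ds,\qquad R_N(r)=\frac{N}{\sin^Nr}\int_0^r\sin^{N-1}s\,ds.\tag{1.5}$$
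It satisfies $c_n\ge nK$, so it dominates both $(n-1)K$ and the sharp quadratic cost. In this section we prove the transportation inequality for $c_n$ and show that $c_n$ cannot be increased. Section two treats weighted manifolds and classifies the cases of equality. Section three strengthens (1.3) under the hypothesis (1.2) alone.

We allow both measures to vary. Given a reference probability measure $\mu$ and $0\le t<1$, let
$$E_t(\nu_0,\nu_1)=\frac1t{\rm Ent}(\nu_0\mid\mu)+\frac1{1-t}{\rm Ent}(\nu_1\mid\mu).\tag{1.6}$$
For $t=0$, the first term is $0$ if $\nu_0=\mu$ and $\infty$ otherwise, so that $E_0(\mu,\nu)={\rm Ent}(\nu\mid\mu)$.

Put $\Lambda_u(f)=u^{-1}\log\int e^{uf}d\mu$ for $u>0$, and $\Lambda_0(f)=\int f\,d\mu$. For bounded $\phi,\psi$, the Gibbs variational principle gives
$$\Lambda_{1-t}(\psi)+\Lambda_t(-\phi)=\max_{\nu_0,\nu_1}\Bigl\{\int\psi\,d\nu_1-\int\phi\,d\nu_0-E_t(\nu_0,\nu_1)\Bigr\},\tag{1.7}$$
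and the only maximizer is $\nu_0\propto e^{-t\phi}\mu$, $\nu_1\propto e^{(1-t)\psi}\mu$.

Call a pair of continuous functions *admissible* if $\psi(y)-\phi(x)\le c(d(x,y))$ for all $x,y$. By Kantorovich duality [17, Theorem 5.10], $\mathcal T_c(\nu_0,\nu_1)$ is the supremum of $\int\psi\,d\nu_1-\int\phi\,d\nu_0$ over admissible pairs. Hence $\mathcal T_c\le E_t$ holds for all pairs of measures if and only if
$$\Lambda_{1-t}(\psi)+\Lambda_t(-\phi)\le0\quad\text{for all admissible }(\phi,\psi).\tag{1.8}$$
Such dual forms go back to Maurey [12] and to Bobkov and Götze [3].

**Definition.** Let $N\ge1$ be real, let $0\le t<1$, and put $p=Nt$, $q=N(1-t)$. For $|r|<\pi$, write $z=\sin^2(r/2)$ and
$$a(r)={}_2F_1\bigl(p,q+1;\tfrac N2+1;z\bigr),\qquad b(r)={}_2F_1\bigl(p+1,q;\tfrac N2+1;z\bigr),\qquad\rho=\frac ab .$$
These functions are positive, even in $r$, and smooth in $(t,r)$. Set
$$c_{N,t}(r)=N\int_0^r\frac{\rho(s)+\rho(s)^{-1}-2\cos s}{\sin s}\,ds,\qquad c_{N,t}(\pm\pi)=\infty.\tag{1.9}$$

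**Proposition 1.1.** *(i) We have*
$$a'\sin r=p(b-a\cos r),\qquad b'\sin r=q(a-b\cos r),\qquad a^{1-t}b^t=e^{t(1-t)c_{N,t}}.\tag{1.10}$$

*(ii) The function $c_{N,t}$ is even and strictly convex on $(-\pi,\pi)$, and*
$$c_{N,t}(r)\ge c_{N,1/2}(r)=-4N\log\cos(r/2)\ge Nr^2/2 .$$

*(iii) We have $c_{N,0}=c_N\ge NK$. As $r\uparrow\pi$, we have $c_N(r)\sim NZ_N(\pi-r)^{-N}$, where $Z_N=\int_0^\pi\sin^{N-1}s\,ds$.*

*Proof.* (i) For $k\ge1$, the coefficients of $z^k$ in $a$ and $b$ are
$$a_k=p(q+k)e_k,\qquad b_k=q(p+k)e_k,\qquad e_k=\frac{(p+1)_{k-1}(q+1)_{k-1}}{k!\,(N/2+1)_k}.$$
Since $\sin r\,\frac d{dr}=2z(1-z)\frac d{dz}$, the first equation amounts to
$$(2k+p)a_k-pb_k=2(k-1+p)a_{k-1},$$
and both sides equal $pk(2k+N)e_k$. The second equation is symmetric to the first. The third follows from them by logarithmic differentiation.

(ii) Exchanging $p$ and $q$ exchanges $a$ and $b$ and preserves the cost, so we may assume $p\le q$. The coefficients show that
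$$b-a=\frac{2(q-p)}{N+2}\,zg,\qquad g={}_2F_1\bigl(p+1,q+1;\tfrac N2+2;z\bigr)=\sum_k g_kz^k.$$
Therefore
$$c_{N,t}'(r)=N\tan\frac r2\,\Bigl(2+\frac{q-p}{N+2}\Bigl(1-\frac ab\Bigr)\frac ga\Bigr).\tag{1.11}$$
The ratios
$$\frac{a_k}{b_k}=\frac{p(q+k)}{q(p+k)},\qquad\frac{a_k}{g_k}=\frac{p\,(N/2+1+k)}{(p+k)(N/2+1)},$$
both read as $1$ for $k=0$, are nonincreasing in $k$. For power series $u,v$ we have
$$u'v-uv'=\sum_{j<k}(k-j)(u_kv_j-u_jv_k)z^{j+k-1},$$
so $a/b$ and $a/g$ are nonincreasing in $z$. Thus the last factor of (1.11) is nondecreasing on $[0,\pi)$ and at least $2$, and it equals $2$ when $t=1/2$. This proves (ii).

(iii) For $t=0$ we have $a=1$, and (1.10) gives $(b\sin^Nr)'=N\sin^{N-1}r$, so $b=R_N$. Its coefficients $(N)_k/(N/2+1)_k$ increase with $N$, whence $R_N\ge R_1=r/\sin r\ge1$ and $c_N\ge Nc_1$. Differentiating (1.4) shows that $c_1=K$. The asymptotic formula follows from $R_N(r)\sim NZ_N(\pi-r)^{-N}$. ∎

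For example, $R_2(r)=\sec^2(r/2)$, so
$$c_2(r)=\tan^2(r/2)-6\log\cos(r/2).$$
The integral defining $R_n$ also occurs in [6], where the cost is $n-R_n^{1/n-1}-(n-1)R_n^{1/n}\cos r$. That cost has derivative $\frac{n-1}nR_n^{1/n-1}c_n'$, and so is at most $\frac{n-1}nc_n$.

We now work on $(0,\pi)$ with the reference measure $dm=Z_N^{-1}\sin^{N-1}x\,dx$, whose distribution function is denoted by $\Phi$. Call an increasing $C^1$ bijection $T$ of $(0,\pi)$ *regular* if $T'$ lies between two positive constants. Then $\sup|T(x)-x|<\pi$, and the functions
$$J=T'\Bigl(\frac{\sin T}{\sin x}\Bigr)^{N-1},\qquad w=\frac{T'\sin x}{\rho(T-x)\sin T}$$
also lie between positive constants. The following entropy formula comes from an invariant integral, in the sense of Hilbert's method in the calculus of variations.

**Lemma 1.2.** *Let $T$ be regular and let $c=c_{N,t}$. Then*
$$\int J^te^{t(1-t)c(T-x)}\bigl((1-t)w^{-t}+tw^{1-t}\bigr)\,dm=1.\tag{1.12}$$
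*For $t=0$, the image measure $T_\#m$ satisfies*
$${\rm Ent}(T_\#m\mid m)=\int c_N(T-x)\,dm+\int(w-1-\log w)\,dm.\tag{1.13}$$
*For $0\le t<1$, if $\eta=fm$ is a probability measure with $\log f$ bounded, then*
$$\int c(T-x)\,d\eta\le E_t(\eta,T_\#\eta).\tag{1.14}$$
*If $w\equiv1$, then $f=J^te^{t(1-t)c(T-x)}$ is a probability density which gives equality in (1.14).*

*Proof.* On $(0,\pi)^2$, put $r=y-x$ and consider the form
$$\omega=q\,a(r)\sin^{q-1}x\,\sin^py\,dx+p\,b(r)\sin^qx\,\sin^{p-1}y\,dy .$$
It is closed precisely when
$$q(a'\sin y+pa\cos y)=p(qb\cos x-b'\sin x).$$
By (1.10), each side multiplied by $\sin r$ equals $pq(b\sin y-a\sin x)$. So $\omega$ is closed.

On the diagonal, $\omega=N\sin^{N-1}x\,dx$. The vertical segments from the diagonal to the graph of $T$ at $x=\varepsilon$ and $x=\pi-\varepsilon$ contribute $O(\varepsilon^N)$, because $T$ is regular. Hence the integral of $\omega$ along the graph is $NZ_N$. By (1.10),
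$$(J/w)^te^{t(1-t)c(T-x)}=a(T-x)\Bigl(\frac{\sin T}{\sin x}\Bigr)^p,$$
so the left side of (1.12) is the integral of $\omega/(NZ_N)$ along the graph. This proves (1.12).

Fix $T$ and let $t\downarrow0$. Uniformly in $x$, the integrand of (1.12) is
$$1+t\bigl(\log J+c_N(T-x)+w-1-\log w\bigr)+o(t),$$
with $w$ evaluated at $t=0$. Since ${\rm Ent}(T_\#m\mid m)=-\int\log J\,dm$, we obtain (1.13), and with it the remaining assertions for $t=0$.

For $t>0$, let $G=J^te^{t(1-t)c(T-x)}$. The inequality of the means gives $(1-t)w^{-t}+tw^{1-t}\ge1$, so $\int G\,dm\le1$, with equality if $w\equiv1$. As ${\rm Ent}(T_\#\eta\mid m)=\int\log(f/J)\,d\eta$, Jensen's inequality gives
$$t(1-t)\Bigl(E_t(\eta,T_\#\eta)-\int c(T-x)\,d\eta\Bigr)=\int\log\frac fG\,d\eta\ge-\log\int G\,dm\ge0 .$$
Equality holds when $f=G$. ∎

The maps with $w\equiv1$ take the place of the Gaussian translations.

**Lemma 1.3.** *For $0<\delta<\pi$, the solution $T=T_\delta$ of*
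$$T'=\rho(T-x)\frac{\sin T}{\sin x},\qquad T\Bigl(\frac{\pi-\delta}2\Bigr)=\frac{\pi+\delta}2\tag{1.15}$$
*is regular and satisfies $T(x)>x$. For $t=0$, the density $f_\delta$ of $T_\#m$ with respect to $m$ satisfies, at $y=T(x)$,*
$$f_\delta(y)=R_N(y-x)\Bigl(\frac{\sin x}{\sin y}\Bigr)^N,\qquad(\log f_\delta)'(y)=c_N'(y-x)>0.\tag{1.16}$$

*Proof.* The solution is increasing, and cannot meet the solution $T(x)=x$ of the same differential equation. Hence $0<T-x\le(\pi+\delta)/2$. In the coordinates $\xi=\log\tan(x/2)$ and $\zeta=\log\tan(T/2)$, the equation becomes
$$d\zeta/d\xi=\rho(T-x),$$
and the right side lies between positive constants. So the solution exists for all $\xi\in{\bf R}$, and $T-x\le\min(T,\pi-x)$ decays exponentially as $|\xi|\to\infty$. Since $\rho(0)=1$, it follows that $\zeta-\xi$ is bounded. Thus $\sin T/\sin x=\cosh\xi/\cosh\zeta$ lies between positive constants, and $T$ is regular.

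For $t=0$, the first formula in (1.16) is $f_\delta(T)=1/J$. Put $r=y-x$, $R=R_N(r)$ and $u=\sin x/\sin y$. Then $dx/dy=Ru$ and $R'\sin r=N(1-R\cos r)$, so
$$\frac{\sin r}N(\log f_\delta)'=(R^{-1}-\cos r)(1-Ru)+R(1-u\cos r)-(\cos r-u)=R+R^{-1}-2\cos r.\qquad∎$$

**Theorem 1.4.** *Let $n\ge2$, $0\le t<1$ and $c=c_{n,t}$, and take the reference measure $\sigma$ on ${\bf S}^n$.*

*(i) All probability measures $\nu_0,\nu_1$ satisfy $\mathcal T_c(\nu_0,\nu_1)\le E_t(\nu_0,\nu_1)$. In particular,*
$$\mathcal T_{c_n}(\sigma,\nu)\le{\rm Ent}(\nu\mid\sigma).\tag{1.17}$$

*(ii) For each $o\in{\bf S}^n$ and $0<\delta<\pi$, equality holds for a pair of distinct measures with bounded densities, whose colatitudes from $o$ are coupled by $T_\delta$. For $t=0$ this pair is $(\sigma,\nu_{o,\delta})$, where $d\nu_{o,\delta}=f_\delta(d(o,\cdot))\,d\sigma$.*

*(iii) If $\tilde c\ge c$ is lower semicontinuous on $[0,\pi]$ and $\mathcal T_{\tilde c}\le E_t$ for all pairs of measures, then $\tilde c=c$.*

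*Proof.* (i) Write $\mu=\sigma$ and $N=n$. Lévy's isoperimetric inequality states that, for closed sets $A$ and $0<\alpha\le\beta<\pi$,
$$\mu(A)\ge\Phi(\alpha)\quad\Longrightarrow\quad\mu\{y:d(y,A)\le\beta-\alpha\}\ge\Phi(\beta).\tag{1.18}$$
We use it to rearrange an admissible pair; see [7] for a general account of this technique. Let
$$\phi^*(\alpha)=\inf\{u:\mu(\phi\le u)\ge\Phi(\alpha)\}.$$
Then $\phi^*$ is nondecreasing, and its law under $m$ is the law of $\phi$ under $\mu$. It is bounded and continuous, since the support of this law is a compact interval.

Let $(\phi,\psi)$ be admissible. Applying (1.18) to $A=\{\phi\le\phi^*(\alpha)\}$ gives
$$\psi^*(\beta)\le\phi^*(\alpha)+c(\beta-\alpha)\tag{1.19}$$
for $\beta\ge\alpha$. This also holds for $\beta<\alpha$, since then $\psi^*(\beta)\le\psi^*(\alpha)\le\phi^*(\alpha)$.

Let $\eta_0\propto e^{-t\phi^*}m$ and $\eta_1\propto e^{(1-t)\psi^*}m$ be probability measures, and let $T$ be the increasing map from $\eta_0$ to $\eta_1$. Their densities with respect to $m$ are continuous and lie between positive constants. So $T(x)$ is comparable to $x$ and $\pi-T(x)$ to $\pi-x$, and the change of variables formula shows that $T$ is regular. By (1.7) on the interval, (1.19) and (1.14),
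$$\Lambda_{1-t}(\psi)+\Lambda_t(-\phi)=\int\bigl(\psi^*(T)-\phi^*\bigr)d\eta_0-E_t(\eta_0,\eta_1)\le0 .$$
This is (1.8).

(ii) Take $T=T_\delta$, and let $\eta$ be the measure that gives equality in Lemma 1.2. Put $\theta=d(o,\cdot)$. Let $\nu_0,\nu_1$ be the measures whose densities are functions of $\theta$ and under which $\theta$ has laws $\eta$ and $T_\#\eta$. On the line, the increasing coupling is the unique optimal coupling for a strictly convex cost. So every coupling $\gamma$ of $\nu_0,\nu_1$ satisfies
$$\iint c(d(x,y))\,d\gamma\ge\iint c(\theta(y)-\theta(x))\,d\gamma\ge\int c(T-x)\,d\eta=E_t(\nu_0,\nu_1).\tag{1.20}$$
Together with (i), this gives equality.

(iii) For the same pair, let $\gamma$ be optimal for $\tilde c$. Then $\iint\tilde c(d)\,d\gamma\le E_t(\nu_0,\nu_1)<\infty$. Hence equality holds throughout (1.20), and $\tilde c(d)=c(d)$ holds $\gamma$-almost everywhere. Equality in (1.20) forces $d(x,y)=T(\theta(x))-\theta(x)$ almost everywhere, so the support of the law of $d$ contains $[0,\delta]$. Thus $\tilde c=c$ on a dense subset of $[0,\delta]$, and lower semicontinuity gives $\tilde c\le c$ on all of $[0,\delta]$. Let $\delta\uparrow\pi$. ∎

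For $t=1/2$, the maps $T_\delta$ induce Möbius transformations of the sphere. In this one case, the dual form (1.8) is equivalent to Chen's sharp conformally invariant inequality [4]. Part (iii) asserts maximality; it does not say that every other valid cost lies below $c_{n,t}$.

## 2. Rigidity on weighted Riemannian manifolds

Let $M$ be a closed connected smooth Riemannian manifold of dimension $n\ge2$. Let $d\mu=e^{-U}d{\rm vol}$ be a probability measure, with $U\in C^2$. For $\kappa>0$ and $n\le N<\infty$, the condition $CD(\kappa,N)$ is
$${\rm Ric}+{\rm Hess}\,U-\frac{dU\otimes dU}{N-n}\ge\kappa I.\tag{2.1}$$
When $N=n$, it requires $U$ to be constant and the last term on the left is omitted.

We use two known facts for $\kappa=N-1$. First, the diameter is at most $\pi$ and (1.18) holds. This is the integrated form of the isoperimetric inequality of Gromov and Bayle; see [13, Corollary 1.4, Case 2], passing to the orientation cover if necessary. Second, by Cheng's theorem [5], if ${\rm Ric}\ge(n-1)I$ and the diameter equals $\pi$, then $M$ is isometric to ${\bf S}^n$.

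**Theorem 2.1.** *Assume (2.1), let $0\le t<1$, and put*
$$c(r)=c_{N,t}\Bigl(r\sqrt{\kappa/(N-1)}\Bigr).$$
*Then $\mathcal T_c(\nu_0,\nu_1)\le E_t(\nu_0,\nu_1)$ for all probability measures $\nu_0,\nu_1$ on $M$.*

*Let $t=0$ and scale the metric so that $\kappa=N-1$. A probability measure $\nu\ne\mu$ satisfies $\mathcal T_c(\mu,\nu)={\rm Ent}(\nu\mid\mu)<\infty$ if and only if $N=n$ and, up to isometry, $(M,\mu)=({\bf S}^n,\sigma)$ and $\nu=\nu_{o,\delta}$ for some $o$ and $\delta$.*

*Proof.* Scale so that $\kappa=N-1$. The proof of Theorem 1.4(i) used only (1.18), compactness, connectedness and the full support of $\mu$, so it gives the inequality. Theorem 1.4(ii) shows that the measures $\nu_{o,\delta}$ give equality. Conversely, suppose that $\nu=f\mu\neq\mu$ gives equality, with finite entropy.

*Step 1: the law of $f$.* Choose admissible pairs $(\phi_j,\psi_j)$ with $\int e^{\psi_j}d\mu=1$ and $\int\psi_j\,d\nu-\int\phi_j\,d\mu\to{\rm Ent}(\nu\mid\mu)$. Equivalently,
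$${\rm Ent}(\nu\mid e^{\psi_j}\mu)+\int\phi_j\,d\mu\to0 .$$
Both terms are nonnegative, the second by (1.8), so both tend to zero. By Pinsker's inequality, $e^{\psi_j}\to f$ in $L^1(\mu)$, and we may assume convergence almost everywhere. Rearrangement contracts $L^1$, so $e^{\psi_j^*}\to f^*$ in $L^1(m)$.

Let $T_j$ be the increasing map from $m$ to $e^{\psi_j^*}m$. It is regular, and $T_j(x)\ge x$ because $\psi_j^*$ is nondecreasing. The entropy formula (1.13) gives
$$\int\phi_j\,d\mu=\int\bigl(\phi_j^*+c(T_j-x)-\psi_j^*(T_j)\bigr)dm+\int(w_j-1-\log w_j)\,dm.\tag{2.2}$$
By (1.19), both integrands are nonnegative, so both tend to zero in $L^1(m)$. In particular $w_j\to1$ in $L^1(m)$.

The median $T_j(\pi/2)$ of $e^{\psi_j^*}m$ stays in a compact subset of $(0,\pi)$, since these densities converge in $L^1$. In the coordinates of Lemma 1.3,
$$d\zeta_j/d\xi=w_j\,\rho(T_j-x),\qquad0<\rho=1/R_N\le1 .$$
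By the Arzelà–Ascoli theorem, a subsequence of $T_j$ converges locally uniformly to a solution $T\ge x$ of the differential equation in (1.15), and $T_\#m=f^*m$. Since $\nu\ne\mu$, the map $T$ is not the identity. Its graph therefore lies strictly above the diagonal and crosses the line $x+y=\pi$. Hence $T=T_\delta$ and $f^*=f_\delta$ for some $\delta$.

Put $\psi^*=\log f_\delta$ and $\phi^*=\psi^*(T)-c(T-x)$. Monotone functions that converge in measure to a continuous function on an open interval converge locally uniformly. So $\psi_j^*\to\psi^*$ locally uniformly, and then (2.2) gives $\phi_j^*\to\phi^*$ locally uniformly. By (1.16), $\psi^*$ is strictly increasing. We may thus write $\log f=\psi^*\circ\theta$ almost everywhere, where $\theta:M\to(0,\pi)$ has law $m$.

*Step 2: $\theta$ is the distance from a point.* Fix $\beta\in(0,\pi)$, and put $\alpha=T^{-1}(\beta)$ and $r=\beta-\alpha$. Let $A$ be a Hausdorff limit of a subsequence of the compact sets $\{\phi_j\le\phi_j^*(\alpha)\}$. Then $\mu(A)\ge\Phi(\alpha)$, and admissibility gives in the limit
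$$\psi^*(\theta(y))-\psi^*(\beta)\le c(d(y,A))-c(r)\quad\text{for almost every }y.\tag{2.3}$$
So the closed set $\{d(\cdot,A)\le r\}$ is contained in $\{\theta\le\beta\}$ up to a null set. By (1.18), these two sets agree up to a null set.

Let $F_\beta$ be the support of the restriction of $\mu$ to $\{\theta\le\beta\}$. The sets $F_\beta$ are compact and increase with $\beta$. We have just shown that $F_\beta\subset\{d(\cdot,A)\le r\}$ and $\mu(F_\beta)=\Phi(\beta)$.

If $d(y,F_\beta)<\varepsilon$, then $d(y,A)<r+\varepsilon$. Since $(\psi^*)'(\beta)=c'(r)>0$ by (1.16), inequality (2.3) gives $\theta(y)\le\beta+\varepsilon+C\varepsilon^2$ for almost every such $y$. This holds for all small $\varepsilon$, uniformly for $\beta$ in compact subsets of $(0,\pi)$. Thus the open $\varepsilon$-neighbourhood of $F_\beta$ lies in $F_{\beta+\varepsilon+C\varepsilon^2}$. Dividing geodesics into short steps, we deduce that the open $u$-neighbourhood of $F_\beta$ lies in $F_{\beta+u}$ whenever $\beta+u<\pi$.

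Choose $o\in\bigcap_{\beta>0}F_\beta$. The open ball $B(o,u)$ then lies in $F_u$, so
$$\mu(B(o,u))\le\Phi(u)\qquad(0<u<\pi).\tag{2.4}$$
As $u\downarrow0$, the two sides have orders $u^n$ and $u^N$, which forces $N=n$. So $U$ is constant and ${\rm Ric}\ge(n-1)I$. Since $\Phi(u)<1$ for $u<\pi$, the diameter is $\pi$, and Cheng's theorem gives $M={\bf S}^n$. Equality now holds in (2.4), so $\theta=d(o,\cdot)$ almost everywhere, and $\nu=\nu_{o,\delta}$. ∎

By Proposition 1.1(ii), Theorem 2.1 contains the known sharp quadratic inequality, with constant $\kappa N/(N-1)$.

It also contains (1.3). Under (1.2), put $\lambda=n-1-\kappa_U$; evaluation at a maximum of $U$ shows that $\lambda\ge0$. Taylor's formula along a full great circle gives $\|\nabla U\|\le\pi\lambda$. Hence (2.1) holds with $\kappa=\kappa_U-\pi^2\lambda^2/(N-n)$ for large $N$, and $N\to\infty$ gives (1.3).

## 3. Spheres with a potential

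We now improve (1.3) for every $U$ that satisfies (1.2). For $n\ge2$ and $0\le\lambda\le n$, consider the cost
$$c(r)=-4n\log\cos\frac r2-\frac{\lambda r^2}2 .\tag{3.1}$$
It is even and convex on $(-\pi,\pi)$, and $c'(r)=2n\tan(r/2)-\lambda r>0$ for $0<r<\pi$.

We study a minimizer of entropy minus cost, as do Fontbona, Gozlan and Jabir [8]. We compare its displacement at two points with a model, in the spirit of Andrews and Clutterbuck [1]. Here the model comes from the Möbius maps of section one.

**Lemma 3.1.** *Let $\mu=e^{-V}dx$ be a probability measure on a compact interval $L$ of length less than $\pi$. Suppose that $V=\Psi+U$, where $\Psi,U\in C^2(L)$ satisfy*
$$\Psi''\ge n-1+\frac{(\Psi')^2}{n-1},\qquad U''\ge-\lambda.\tag{3.2}$$
*Then the cost (3.1) satisfies $\mathcal T_c\le E_t$ for $0\le t<1$.*

*Proof.* For $\ell,s\ge0$ with $\ell+s<\pi$, put
$$Q(\ell,s)=2\log\frac{\cos((\ell-s)/2)}{\cos((\ell+s)/2)}=4\,{\rm artanh}\Bigl(\tan\frac\ell2\tan\frac s2\Bigr).$$
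The function $h=e^{-\Psi/(n-1)}$ satisfies $h''+h\le0$. If $[x,x+\ell+s]\subset L$, Sturm comparison gives
$$h(x+s)\sin(\ell+s)\ge h(x)\sin\ell+h(x+\ell+s)\sin s,$$
and likewise with $\ell$ and $s$ exchanged. Multiplying these and using the Cauchy–Schwarz inequality, we get
$$h(x+s)h(x+\ell)\sin^2(\ell+s)\ge h(x)h(x+\ell+s)(\sin\ell+\sin s)^2 .$$
Together with $U''\ge-\lambda$, this yields
$$V(x+\ell+s)-V(x+\ell)-V(x+s)+V(x)\ge(n-1)Q(\ell,s)-\lambda\ell s.\tag{3.3}$$

*The minimizer.* Fix $0<\chi<1$. The functional $E_t-\chi\mathcal T_c$ is weakly lower semicontinuous, so it has a minimizer $(\nu_0,\nu_1)$. We will show that $\nu_0=\nu_1$. The minimum is then nonnegative, and $\chi\uparrow1$ proves the lemma.

Let $(\phi,\psi)$ be Lipschitz Kantorovich potentials for $(\nu_0,\nu_1)$ and the smooth cost $\chi c$. The bracket in (1.7) is at most $\chi\mathcal T_c-E_t$ for every pair of measures, with equality at $(\nu_0,\nu_1)$. So $(\nu_0,\nu_1)$ maximizes it, and
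$$\nu_0\propto e^{-t\phi}\mu,\qquad\nu_1\propto e^{(1-t)\psi}\mu .$$
The increasing map $T$ from $\nu_0$ to $\nu_1$ is therefore a $C^1$ diffeomorphism of $L$, and it is optimal since $c$ is convex.

Put $D(x)=T(x)-x$. Then $\psi(T)=\phi+\chi c(D)$ everywhere, and $y\mapsto\phi(y)+\chi c(T(x)-y)$ has a minimum at $y=x$. Differentiation and the change of variables formula give
$$\phi'=\chi c'(D),\qquad\log T'=V(T)-V-\phi-(1-t)\chi c(D)+{\rm const}.\tag{3.4}$$
The first equation holds almost everywhere and has a continuous right side. So $\phi\in C^1$ and $T\in C^2$.

*The comparison.* Suppose that $D\not\equiv0$. After a reflection, we may assume that $D$ is positive somewhere. Let
$$k=\max_{y_1\le y_2}\frac{\sin\bigl(\frac12\min\{D(y_1),D(y_2)\}\bigr)}{\cos((y_2-y_1)/2)}$$
be attained at $(x_1,x_2)$. Put $\ell=x_2-x_1$ and $s=\min\{D(x_1),D(x_2)\}>0$. Since $\ell+s\le T(x_2)-x_1<\pi$, we have $0<k<1$. The function $S(u)=2\arcsin(k\cos(u/2))$ is strictly decreasing on $[0,\pi]$, and
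$$\min\{D(y_1),D(y_2)\}\le S(y_2-y_1)\quad(y_1\le y_2),\qquad S(\ell)=s.\tag{3.5}$$
As $D$ vanishes at the ends of $L$, the points $x_i$ are interior. Moreover $D(x_1)=D(x_2)=s$, since otherwise moving the point with the larger value outwards would violate (3.5). Differentiation gives
$$S'(u)=-\tan\frac{S(u)}2\tan\frac u2,\qquad\frac d{du}Q(u,S(u))=2\tan\frac{S(u)}2.\tag{3.6}$$

Suppose first that $\ell=0$. Then $D$ has its maximum at $x_1$. Applying (3.5) at the points $x_1\pm u$ gives $D''(x_1)\le4S''(0)=-2\tan(s/2)$. Differentiating (3.4) at $x_1$, and (3.3) with respect to $\ell$ at zero, we find
$$\chi c'(s)=V'(x_1+s)-V'(x_1)-D''(x_1)\ge2n\tan\frac s2-\lambda s=c'(s)>0 .$$
This contradicts $\chi<1$.

Now suppose that $\ell>0$. Put $\tau=-S'(\ell)\in(0,1)$, $P_1=D'(x_1)$ and $P_2=-D'(x_2)$. Expanding (3.5) to first order at $(x_1,x_2)$ gives
$$\min\{P_1u,P_2v\}\le\tau(u+v)\qquad(u,v\in{\bf R}).$$
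The choices $(u,v)=(-1,0)$ and $(0,-1)$ show that $P_1,P_2>0$. The choice $(-1/P_1,-1/P_2)$ then gives $1/P_1+1/P_2\le1/\tau$. Write $T'(x_1)=e^{2A}$ and $T'(x_2)=e^{-2B}$, with $A,B>0$. By convexity of $\coth$,
$$\frac1\tau\ge\frac1{P_1}+\frac1{P_2}=\frac{\coth A+\coth B}2\ge\coth\frac{A+B}2 .$$
Hence
$$\log\frac{T'(x_1)}{T'(x_2)}=2(A+B)\ge4\,{\rm artanh}\,\tau=Q(\ell,s).$$
Subtract the second equation of (3.4) at $x_2$ from the same equation at $x_1$. Using (3.3), then (3.6) and $S\ge s$ on $[0,\ell]$, we obtain
$$\chi\int_{x_1}^{x_2}c'(D(x))\,dx\ge nQ(\ell,s)-\lambda\ell s\ge\int_0^\ell c'(S(u))\,du>0.\tag{3.7}$$

On the other hand, (3.5) shows that $\{D>S(u)\}$ has diameter, and hence measure, at most $u$. So the decreasing rearrangement of $D$ on $[x_1,x_2]$ is at most $S$. Since $c'$ is increasing,
$$\int_{x_1}^{x_2}c'(D(x))\,dx\le\int_0^\ell c'(S(u))\,du,$$
which contradicts (3.7). Thus $D\equiv0$ and $\nu_0=\nu_1$. ∎

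To return to the sphere, we use Klartag's localization theorem [10, Theorem 1.2] in the following form. If $F$ is continuous on ${\bf S}^n$ and $\int F\,d\sigma=0$, then $\sigma$ is a mixture of measures, called needles, almost all of which give $F$ integral zero. Almost every needle is either a point mass, or the image under a unit speed minimizing geodesic of a measure $e^{-\Psi}dx$ on an open interval, where $\Psi$ is smooth and satisfies the first inequality in (3.2).

**Theorem 3.2.** *Let $n\ge2$, and let $d\mu=e^{-U}d\sigma$ be a probability measure on ${\bf S}^n$, where $U\in C^2$ satisfies (1.2) for some $\kappa_U\ge-1$. Put*
$$c(r)=\frac{\kappa_U+1}2\,r^2+n\Bigl(-4\log\cos\frac r2-\frac{r^2}2\Bigr),\qquad c(\pi)=\infty .$$
*Then $\mathcal T_c(\nu_0,\nu_1)\le E_t(\nu_0,\nu_1)$ for $0\le t<1$ and all probability measures $\nu_0,\nu_1$. In particular,*
$${\rm Ent}(\nu\mid\mu)\ge\mathcal T_c(\mu,\nu)\ge\frac{\kappa_U+1}2W_2(\nu,\mu)^2+\frac n{48}W_4(\nu,\mu)^4.\tag{3.8}$$

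*Proof.* The cost is (3.1) with $\lambda=n-1-\kappa_U\in[0,n]$, and ${\rm Hess}\,U\ge-\lambda I$. Let $(\phi,\psi)$ be admissible. By adding a constant to both functions, we may assume that $\Lambda_{1-t}(\psi)=0$.

Localize with $F=(e^{(1-t)\psi}-1)e^{-U}$, multiply each needle by $e^{-U}$, and normalize. This expresses $\mu$ as a mixture of probability measures $\mu'$ with $\int e^{(1-t)\psi}d\mu'=1$.

On a geodesic needle, Lemma 3.1 gives (1.8) for the normalized restriction of $\mu'$ to each compact subinterval, and hence for $\mu'$ by exhaustion. For a point mass, (1.8) holds because $\psi\le\phi$. Thus $\int e^{-t\phi}d\mu'\le1$ if $t>0$, and $\int\phi\,d\mu'\ge0$ if $t=0$. Averaging over the needles gives (1.8) for $\mu$.

Finally, (3.8) follows from $-4\log\cos(r/2)\ge r^2/2+r^4/48$. ∎

For $\mu=\sigma$ and $\kappa_U=n-1$, the coefficient of $W_2^2$ in (3.8) is the optimal value $n/2$, and the cost of Theorem 3.2 is maximal at $t=1/2$ by Theorem 1.4. We make no claim of maximality for nonconstant $U$.

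## References

[1] B. Andrews and J. Clutterbuck, Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue, *Anal. PDE* **6** (2013), 1013–1024.

[2] G. Blower, Transportation on spheres via an entropy formula, arXiv:2207.06191.

[3] S. G. Bobkov and F. Götze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, *J. Funct. Anal.* **163** (1999), 1–28.

[4] T. Chen, On a geometric inequality related to fractional integration, arXiv:1606.05206.

[5] S.-Y. Cheng, Eigenvalue comparison theorems and its geometric applications, *Math. Z.* **143** (1975), 289–297.

[6] D. Cordero-Erausquin, A transport inequality on the sphere obtained by mass transport, arXiv:1406.7721.

[7] D. Duggal, J. Melbourne and C. Roberto, Rearrangements and infimum convolutions, arXiv:2508.07983.

[8] J. Fontbona, N. Gozlan and J.-F. Jabir, A variational approach to some transport inequalities, *Ann. Inst. Henri Poincaré Probab. Stat.* **53** (2017), 1719–1746.

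[9] M. Fradelizi, N. Gozlan, S. Sadovsky and S. Zugmeyer, Transport-entropy forms of direct and converse Blaschke–Santaló inequalities, arXiv:2307.04393.

[10] B. Klartag, Needle decompositions in Riemannian geometry, *Mem. Amer. Math. Soc.* **249** (2017); arXiv:1408.6322.

[11] A. V. Kolesnikov, Mass transportation functionals on the sphere with applications to the logarithmic Minkowski problem, arXiv:1807.07002.

[12] B. Maurey, Some deviation inequalities, *Geom. Funct. Anal.* **1** (1991), 188–197.

[13] E. Milman, Sharp isoperimetric inequalities and model spaces for the curvature-dimension-diameter condition, *J. Eur. Math. Soc.* **17** (2015), 1041–1078; arXiv:1108.4609.

[14] C. E. Mueller and F. B. Weissler, Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere, *J. Funct. Anal.* **48** (1982), 252–283.

[15] F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, *J. Funct. Anal.* **173** (2000), 361–400.

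[16] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* **6** (1996), 587–600.

[17] C. Villani, *Optimal Transport: Old and New* (Springer, 2009).
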